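# The Critical Parameter Budget for Looped Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Iterating one residual ReLU block gives consistent nonparametric estimators with a fixed number of parameters, provided that this number is large enough. We determine how large it must be. For inputs of dimension $d\ge2$, the critical budget is $(d+1)(3d+1)$ for every Hölder smoothness. It corresponds to a block with exactly $d$ neurons in a single hidden layer. With one parameter fewer, every looped estimator has worst-case risk bounded away from zero. At the critical budget, the minimax rate is attained with bounded coefficients and no logarithmic loss. For $d\ge4$, sieve maximum likelihood over the whole $d$-neuron class attains it with the optimal order of iterations. For $d=2,3$, we bound the iteration count only when four neurons are allowed. In the plane, one explicit two-neuron block suffices for all targets.

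## 1 Introduction

A looped network stores one block and applies it many times, so accuracy can be bought with computation instead of storage. Tian and Shen (2026a) showed that this exchange has a statistical payoff. Once the number $B$ of trainable coefficients is large enough, a looped residual ReLU network estimates Hölder functions at nearly the minimax rate with $B$ held fixed. Untied networks with $B$ coefficients have worst-case risk bounded away from zero.

Their sufficient budget grows with the smoothness $s$. For dimension $d=4$ and $s=2$, the thresholds in their Appendix D give about 2.5 million coefficients. We ask at what budget the gain first appears, and whether fast rates need a larger budget than consistency does.

**Main finding.** Let $R_L(n,B)$ be the best worst-case squared Hellinger risk of a looped estimator with at most $B$ coefficients. For every $d\ge2$, $s>0$ and fixed $B$,

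$$
R_L(n,B)\asymp
\begin{cases}
1, & B<(d+1)(3d+1),\\
n^{-2s/(2s+d)}, & B\ge(d+1)(3d+1).
\end{cases}
$$

There is no intermediate regime, and the threshold does not depend on $s$. In the example above it is 65.

For $d\ge4$, the smallest consistent architecture also uses its iterations optimally. Its squared approximation error after $T$ iterations has order $T^{-2s/d}$, which no larger fixed block improves. For $d=2$, every target can be approximated by iterating the single map

$$
\Psi(u_1,u_2)=\bigl(u_1+(u_2)_+-3,\;\;u_2-4(u_1)_+-3(u_2)_++13\bigr).\tag{1}
$$

Only the iteration count and three real numbers in the input function depend on the target.

**Relation to existing work.** Zhang, Lu and Zhao (2023) obtained approximation rates by repeating a block of width $69d+48$ with five hidden layers. Liang and Chen (2026) proved sharp uniform rates for $s\le1$ with multilayer blocks of width $108d+42$. Tian and Shen (2026b) removed the logarithm from the earlier risk bound, again for sufficiently large widths. The narrowest single-layer recurrence we know has width $\min\{d+42,3d+4\}$ for scalar targets (arXiv:2612.30035). It meets the stronger requirement that one trajectory converge to the target, also studied by Abadie, Hutter and Bölcskei (2026).

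Minimum widths are known for untied networks, whose parameter counts grow with the accuracy (Lin and Jegelka 2018; Cai 2023; Zhou, Zhou and Yang 2026). Our lower bound adapts the rank argument used in that literature. Without iteration, $d$ hidden neurons are not universal for $d\ge2$, whatever the activation (Cheng, Wang and Wang 2026).

Several of our tools are classical. Programs stored in real digits and two-stack computation by piecewise affine maps go back to Moore (1990), Koiran, Cosnard and Garzon (1994), and Siegelmann and Sontag (1995). We use negative-base expansions (Ito and Sadahiro 2009), and we save a logarithm with a dictionary of local remainders, as Yarotsky (2017) does. Cai (2024) composes a finite vocabulary of maps. The analysis of (1) uses a variant of the snap-back repeller of Marotto (1978). Its conclusion resembles the universality of rescaled iterates in smooth dynamics (Bonatti and Díaz 2002; Turaev 2003). What is new here is to carry out the whole computation with no more neurons or state coordinates than there are inputs.

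**Organization.** Section 2 fixes the setting. Section 3 states the approximation results, Section 4 derives the critical budget, and Section 5 discusses limitations. All proofs are in Appendices A–D.

## 2 Looped classes and likelihood risk

**Notation.** Fix $d\ge2$ and $s,H>0$, and put $a=2s/d$. Write $t_+=\max\{t,0\}$, applied coordinatewise to vectors. The norm $\|\cdot\|_2$ refers to the uniform measure on $[0,1]^d$. Implicit constants may depend on the fixed model and architecture, but not on the target, sample size, resolution or iteration count.

### 2.1 Targets and representations

The Hölder ball $\mathcal H$ consists of the functions $f:[0,1]^d\to[-H,H]$ whose derivatives through order $k_0=\lceil s\rceil-1$ are bounded by $H$ on the open cube, and whose order-$k_0$ derivatives are $(s-k_0)$-Hölder there with constant $H$.

**Definition 2.1 (Looped residual network).** The class $\mathcal F(q,r,T)$ consists of the functions

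$$
x\mapsto\Pi_H\bigl(O(\Phi^{\circ T}(E(x)))\bigr),\qquad
\Phi(z)=z+W_2(W_1z+b_1)_++b_2 .
$$

Here $E:\mathbb R^d\to\mathbb R^q$ and $O:\mathbb R^q\to\mathbb R$ are affine, $W_1\in\mathbb R^{r\times q}$, and $\Pi_H$ clips to $[-H,H]$. Every coefficient lies in $[-M,M]$ for a fixed $M$.

The block has $r$ neurons. As in Tian and Shen (2026a), every dense slot is counted, which gives

$$
B_L(q,r)=q(d+3)+1+(2q+1)r,\qquad B_*:=B_L(d,d)=(d+1)(3d+1).
$$

The worst-case squared approximation error is

$$
A(q,r,T)=\sup_{f\in\mathcal H}\ \inf_{g\in\mathcal F(q,r,T)}\|f-g\|_2^2 .
$$

### 2.2 Likelihood models and known bounds

We observe $n$ independent draws from $\mathbb P_f$, with $f\in\mathcal H$. The model is Gaussian, Laplace or logistic regression with uniform design, or the energy model with density proportional to $e^f$. The worst-case risk of $\widehat f$ is $\sup_{f\in\mathcal H}\mathbb E_fh^2(\mathbb P_f,\mathbb P_{\widehat f})$, where $h$ is Hellinger distance.

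Let $R_L(n,B)$ be the infimum of this risk over estimators valued in the union of all $\mathcal F(q,r,T)$ with $B_L(q,r)\le B$. Define $R_U(n,B)$ likewise for untied networks, in which each block is charged separately.

**Proposition 2.2 (Tian and Shen 2026a).** In each of the four models, the following hold for functions valued in $[-H,H]$.

1. $h^2(\mathbb P_f,\mathbb P_g)\gtrsim\inf_{c\in\mathbb R}\|f-g-c\|_2^2$.
2. Suppose a deterministic class $\mathcal C$ has uniform covering numbers with $\log\mathcal N(u,\mathcal C)\lesssim G+\log(e/u)$ for $0<u<1$. Then the maximum likelihood estimator (MLE) over $\mathcal C$ has worst-case risk
$$\lesssim\sup_{f\in\mathcal H}\inf_{g\in\mathcal C}\|f-g\|_2^2+\frac{G+\log(en)}n .$$
3. For fixed $q,r$, the class $\mathcal F(q,r,T)$ satisfies this covering bound with $G=T$.
4. Every estimator has worst-case risk $\gtrsim n^{-a/(a+1)}$ for large $n$.
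5. For each fixed $B$, $\inf_nR_U(n,B)>0$.

These are their Proposition 3.2, Corollary 2.4 with Lemma C.5, Lemma B.2, Theorem 4.2 and Proposition 4.3. Part 2 rests on Wong and Shen (1995).

We also use that a Hölder ball has $\epsilon$-entropy of order $\epsilon^{-d/s}$, both in $L^2$ and uniformly on the open cube (Kolmogorov and Tikhomirov 1959; Tian and Shen 2026a, Lemma C.3).

## 3 Approximation with $d$ neurons

The first result shows that both widths must reach $d$.

**Proposition 3.1 (Obstruction below $d$).** There are $f_*\in\mathcal H$ and $c_*>0$ such that, whenever $\min\{q,r\}<d$,

$$
\inf_{c\in\mathbb R}\|f_*-g-c\|_2^2\ge c_*\qquad\text{for all }T,\ M\text{ and }g\in\mathcal F(q,r,T).
$$

The next two theorems show that this is the only obstruction. In both, $M\ge M_0$, where $M_0$ depends only on $d$ and $H$.

**Theorem 3.2 (Optimal approximation rate).** Put $p=\max\{d,4\}$. For every $s>0$ and all sufficiently large $T$,

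$$
A(p,p,T)\asymp T^{-2s/d}.
$$

**Theorem 3.3 (Approximation in every dimension $d\ge2$).** As $T\to\infty$, $A(d,d,T)\to0$. For $d=2$, this remains true when the block is fixed to be (1) and the output function is a fixed affine map depending only on $H$.

**How $d$ neurons suffice.** When $q=r=d$, the input occupies every state coordinate, so none is free to hold a program or a clock. Both proofs start from one computation on two real registers, which absorbs the inputs one at a time (Appendix B).

For Theorem 3.2, one neuron reads the program from the digits of its own coordinate and signals two arithmetic neurons. A fourth neuron rewinds the program. The coordinates of these two control neurons hold inputs as well, placed below the last program digit.

For Theorem 3.3, there are no control neurons. The input is placed in a tiny window, whose position determines when its orbit crosses a crease of (1) and how it is distorted between crossings.

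## 4 Risk at the critical budget

**Theorem 4.1 (Critical budget).** Fix $d\ge2$, $s>0$, one of the four likelihood models, $M\ge M_0$ and $B\ge B_L(1,1)$.

1. If $B<B_*$, then $\inf_nR_L(n,B)>0$.
2. If $B\ge B_*$, then $R_L(n,B)\asymp n^{-2s/(2s+d)}$.
3. Put $p=\max\{d,4\}$ and $T_n=\lceil n^{d/(2s+d)}\rceil$. The MLE over the whole class $\mathcal F(p,p,T_n)$ has worst-case risk of order $n^{-2s/(2s+d)}$. For $d\ge4$, this class has exactly $B_*$ parameters.

In particular, $R_L(n,B)/R_U(n,B)\to0$ if and only if $B\ge(d+1)(3d+1)$.

Smoothness enters part 3 only through the iteration count. One architecture and one coefficient box serve every $s$.

## 5 Discussion

The gain from looping begins at the first budget that lets the neurons see all $d$ input directions. At that budget the minimax rate is already available.

**Low dimensions.** For $d=2,3$, the critical budgets are 21 and 40. There we attain the minimax rate with a finite subsieve and give no bound on its iteration count. Part 3 of Theorem 4.1 uses 57 and 61 parameters instead. We do not know whether polynomially many iterations suffice at the critical budget in these two dimensions. The case $d=1$ is not treated.

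**Precision and optimization.** The results concern exact real arithmetic. The coefficients are bounded, but some carry a number of digits proportional to $T$, and the constants are large. We make no claim that the MLE can be computed efficiently.

**Other counting conventions.** The value $B_*$ reflects the dense count of Section 2. The underlying criterion, $q\ge d$ and $r\ge d$, does not depend on how coefficients are counted. We have not determined the threshold for Transformers.

# Supplementary Appendices

Appendix A proves the lower bounds and the risk theorem. Appendix B constructs the two-register computation. Appendices C and D realize it by a looped block and prove the two upper bounds.

## A Proofs of the main results

*Proof of Proposition 3.1.* Choose a smooth $f_*\in\mathcal H$ that equals some $c_0>0$ on the ball $\mathcal B$ of radius $1/8$ about the center of the cube, and vanishes at distance at least $1/4$ from the center.

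Let $E_0$ be the linear part of $E$. Since $W_1E_0$ has rank below $d$, it annihilates a unit vector $v$. Then $\Phi(z+tE_0v)=\Phi(z)+tE_0v$, so $g+c$ is monotone on every line parallel to $v$.

For $x\in\mathcal B$, the target takes the values $0,c_0,0$ at $x-\frac38v,\ x,\ x+\frac38v$. A monotone function errs by at least $c_0/2$ at one of these points. The three translates of $\mathcal B$ are disjoint and lie in the cube, so we may take $c_*=c_0^2\operatorname{vol}(\mathcal B)/4$. ∎

*Proof of the lower bound in Theorem 3.2.* If $A(p,p,T)<\epsilon^2$, a uniform $\epsilon$-cover of $\mathcal F(p,p,T)$ covers $\mathcal H$ in $L^2$ at radius $2\epsilon$. Proposition 2.2(3) gives $\epsilon^{-d/s}\lesssim T+\log(e/\epsilon)$, so $\epsilon\gtrsim T^{-s/d}$. The same argument applies to any fixed widths. ∎

*Proof of Theorem 4.1.* The count $B_L$ increases in both arguments, so $B<B_*$ forces $\min\{q,r\}<d$. Part 1 follows from Propositions 3.1 and 2.2(1).

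For part 2, take a $T_n^{-s/d}$-net of $\mathcal H$ with logarithmic cardinality $O(T_n)$. By Theorem 3.3, for some $T$ each net point has an approximant in $\mathcal F(d,d,T)$ within $T_n^{-s/d}$. By Proposition 2.2(2), the MLE over these approximants has risk

$$\lesssim T_n^{-a}+\frac{T_n+\log(en)}n\lesssim n^{-a/(a+1)}.$$

The same bound holds in part 3, by Theorem 3.2 and Proposition 2.2(3). Proposition 2.2(4) gives the matching lower bounds. The last assertion follows from Proposition 2.2(5) and $R_U\le2$. ∎

## B Two-register programs

A *program* starts from $\zeta=(x_1,x_2)$ and executes a list of instructions of two kinds.

- A *shear* adds $g(\zeta_i)$ to the other register, where $g(t)=4^m\sum_l\pm(t-t_l)_+$ is bounded and $m\ge0$ is an integer.
- The *import* of $x_j$ adds $c_jx_j$ to $\zeta_2$, where $c_j\ge0$. The inputs $x_3,\dots,x_d$ are imported once each, in order.

The *amplitude* of a program is $1+\sum_jc_j+\sum\|g\|_\infty$, with the last sum taken over its shears. It bounds $\|\zeta\|_\infty$ after any subsequence of the instructions.

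**Lemma B.1 (Program for a Hölder target).** For $f\in\mathcal H$ and every large integer $K$, there are a program and a number $S\le K^C$ with the following properties.

1. There are at most $C$ instructions, and each shear has at most $2K^d$ terms.
2. All of $4^m,|t_l|,c_j$ are at most $K^C$, and the amplitude is at most $2S$.
3. The final state satisfies $\|\Pi_H(H(2\zeta_1/S-1))-f\|_2^2\le C(K^d\log K)^{-a}$.

*Proof.* Put $k=\lceil s\rceil+1$ and $\bar f=(f+H)/(2H)$. Digits are taken in base $K$.

**Step 1: A circuit of bounded size.** A *gate* is an arbitrary digit-valued function of at most $d$ digits. We compute $\bar f(x)$ to accuracy $C(K^d\log K)^{-s/d}$ with boundedly many gates, from the first $k+1$ digits of each $x_j$.

The leading digits identify a cell of side $1/K$. In its local coordinate $t\in(0,1)^d$, write $\bar f=P(t)+K^{-s}\varphi(t)$, where $P$ is the Taylor polynomial at the center. The coefficients of $P$ are bounded, and $\varphi$ lies in a fixed Hölder ball. That ball has an internal uniform net with at most $K$ elements and radius $C(\log K)^{-s/d}$.

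Gates on the leading digits return the coefficients of $P$ to $k$ fractional digits, and the index of a net element $\varphi'$ close to $\varphi$. Partition the local cube into $\lfloor K^{1/d}\rfloor^d$ subcubes. One gate on the second digits returns a subcube whose center $t'$ is within $CK^{-1/d}$ of $t$. Gates on these two indices return $K^{-s}\varphi'(t')$ to $k$ fractional digits.

Schoolbook arithmetic on numbers with boundedly many digits uses boundedly many two-input gates. We can therefore evaluate $P$ at the truncation of $t$, add the last value, and round and clip to a $k$-digit number in $[0,1)$. The error is at most

$$
CK^{-s}\{(\log K)^{-s/d}+K^{-\min(s,1)/d}\}+CK^{-k}\le C(K^d\log K)^{-s/d}.
$$

**Step 2: Tables.** Take $N$ intervals in $[0,K^C]$, separated by gaps of at least $K^{-C}$, and assign each a value of magnitude at most $K^C$. Place one ramp of slope $\pm4^m$ and suitable width before each interval, with $4^m$ polynomial in $K$. This gives a shear with $2N$ terms that takes the assigned values. Its supremum norm is the largest of their magnitudes. We call it a *table*.

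**Step 3: Stacks.** Put $c_1=c_2=1$, $c_j=K^{(3k+2)(j-2)}$ for $j\ge3$, and $\Delta=4c_d$. We keep each register in the form $\zeta_i=\Delta N_i+\varrho_i$, with $N_i$ a nonnegative integer and $0\le\varrho_i\le\Delta/2$. The digits of $N_i$ form a stack, most significant on top, whose length is known in advance.

The top $e\le d$ digits are determined by which of $K^e$ intervals, separated by $\Delta/2$, contains $\zeta_i$. One table can thus push any function of them onto the other stack. To move the top digit, copy it and then subtract it from its old register with a table that reads the copy. In the same way, the top two digits can be moved in either order. These operations generate all rearrangements, so a bounded circuit requires boundedly many tables.

**Step 4: Reading the inputs.** Put $\eta=K^{-2k}$. Discard the grid faces and all inputs for which some $K^{k+1}x_j$ has fractional part above $1-2\eta$. The discarded set has measure at most $2d\eta$.

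Suppose a register has an empty stack and holds $c_jx_j$ plus an old residue in $[0,\eta c_jK^{-k-1}]$. The leading digit of $x_j$ is then determined by $K$ intervals with gaps $\eta c_jK^{-k-1}$. Push this digit onto the other stack and subtract its contribution. The same gaps allow this to be done $k+1$ times.

Read $x_1$ in this way, move its digits to the first stack, and read $x_2$. Then import and read $x_3,\dots,x_d$ in turn. Before importing $x_j$, the residue in the second register is at most $2c_{j-1}\le\eta c_jK^{-k-1}$, as required.

**Step 5: Output.** Evaluate the circuit and bring its $k$ output digits to the top of the second stack, least significant on top. Regard the first stack as padded with leading zeros to length $m_1-k$, put $S=\Delta K^{m_1}$, and move the output digits onto it.

These $k$ pushes contribute at most $S$ to the amplitude. For a large constant $m_1$, everything else contributes at most $S$. Outside the discarded set, $\zeta_1/S$ equals the circuit output up to $K^{-k}$. After clipping, the discarded set contributes $O(K^{-2k})$ to the squared error, which is of smaller order. ∎

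## C Construction with the optimal iteration count

**Proof roadmap.** Section C.1 defines the block and shows that one neuron can emit a prescribed sequence of pulses. Section C.2 turns pulses into exact planar maps. Section C.3 supplies the inputs, and Section C.4 bounds the error and the number of iterations.

Put $p=\max\{d,4\}$. If $d<4$, append imports of weight zero to the program of Lemma B.1, so that the last import has index $p$.

### C.1 The block and its pulses

Fix an even integer $\beta>400$, sufficiently large in terms of $p$, and put $\rho=\beta^{-2}$. Let $\ell$ be a large integer and $L=4\ell$. The state is $(z_1,z_2,w_3,\dots,w_{p-2},y,\xi)\in\mathbb R^p$. With the abbreviation

$$\theta=\beta^2(y-\beta/2)-144,$$

the $p$ neurons are

$$
\begin{gathered}
n_1=(z_1+\theta)_+,\qquad n_2=(z_2+\theta/16-3)_+,\qquad n_j=(w_j+\theta)_+\quad(3\le j\le p-2),\\
n_{p-1}=(1-(\beta+1)y)_+,\qquad n_p=(y-\xi)_+ .
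\end{gathered}
$$

The block leaves $\xi$ fixed and updates

$$
\begin{aligned}
z_1^+&=z_1-n_2/2+1/L, & z_2^+&=z_2+n_1+\textstyle\sum_{j=3}^{p-2}n_j-8/L,\\
w_j^+&=w_j-4p\,n_j, & y^+&=y-1+n_{p-1}-n_p .
\end{aligned}
$$

While $n_p=0$, the coordinate $y$ follows $\phi(y)=\max\{y-1,-\beta y\}$, which has its kink at $1/(\beta+1)$.

For a finite string $e=(e_0,e_1,\dots)$ of integers in $[0,\beta/2]$, write $[e]=\sum_ie_i(-\beta)^{-i}$. Then $[e]-e_0\in[-0.6,\,0.6/\beta]$, so $[e]$ is at least $0.3/\beta$ from the kink. The map $\phi$ lowers $e_0$ by one if $e_0>0$, and deletes it if $e_0=0$. A digit $e_i$ is thus consumed in $e_i+1$ iterations.

A *slot* is a string that takes exactly $L$ iterations. An *idle* slot consists of $L$ zeros. A *pulse* slot is

$$
(\beta/2,\ 0,\ \theta_0+144,\ 0,\ h,\ 0,\ e_6,\dots,e_\ell,\ 0,\dots,0),
$$

with integers $-144\le\theta_0\le31$ and $0\le h\le2p$, and with $e_i\in\{0,1\}$. At its first iteration,

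$$
\theta=\theta_0+h\rho+t+O(\beta^{-\ell}),\qquad
t=\beta^2\sum_{i=6}^{\ell}e_i(-\beta)^{-i},\qquad|t|\le2\rho^2.\tag{2}
$$

At all other iterations $\theta\le-\beta^2/2$, so $n_1=n_2=0$ whenever $\|z\|_\infty\le200$. Unless stated otherwise, $h=t=0$.

### C.2 Planar maps generated by pulses

When $n_3,\dots,n_{p-2}$ vanish, a slot acts on $z=(z_1,z_2)$ by

$$
z\mapsto z+\bigl(1-\tfrac12(z_2+\theta/16-3)_+,\ \ (z_1+\theta)_+-8\bigr),
$$

with $\theta=-\infty$ for an idle slot. Define

$$
U=\begin{pmatrix}1&0\\1&1\end{pmatrix},\quad
V=\begin{pmatrix}1&-\frac12\\0&1\end{pmatrix},\quad
W=V^2U=\begin{pmatrix}0&-1\\1&1\end{pmatrix},\quad
\kappa(z)=(z_1,\,z_2+(z_1)_+).
$$

Each of the following four-slot *cycles* returns the origin to itself.

| Cycle | Values of $\theta_0$ | Intermediate images of the origin | Action near the origin |
|---|---|---|---|
| 1 | idle, $31,-144,-16$ | $(1,-8),(2,16),(1,8)$ | $W$ |
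| 2 | idle, $31,-80$, idle | $(1,-8),(2,16),(-1,8)$ | $VU$ |
| 3 | $1,30,-144,-16$ | $(1,-7),(2,16),(1,8)$ | $WU$ |
| 4 | $0,31,-144,-16$ | $(1,-8),(2,16),(1,8)$ | $W\circ\kappa$ |

On these orbits, the arguments of $n_1,n_2$ have magnitude at least one, except for $n_1$ at the start of cycle 4. The stated actions therefore hold on a neighborhood of the origin independent of $\beta$.

A *word* is a concatenation of cycles. Words of bounded length realize the following maps.

**Linear maps.** Since $W^3=-I$, we obtain $W^{-1}$, hence $U$ and the quarter-turn $J=UW$. Next we obtain $U^{-1}=WJ^3$ and $V=(VU)U^{-1}$. Finally,

$$
D:=\operatorname{diag}(2,\tfrac12)=J^{-1}VU^2V,\qquad D^{-1}=VU^2VJ^{-1}.
$$

**Translations.** Add the correction $t$ of (2) to the pulse 31 in cycle 1, and follow with five more copies of cycle 1. The result is $z\mapsto z+(0,t)$.

The interval $\mathcal I=[-\beta/(\beta+1),1/(\beta+1)]$ satisfies $-\beta\mathcal I=\bigcup_{e=0}^{\beta-1}(e+\mathcal I)$. Hence every number of magnitude at most $\beta^{-5}$ equals $\beta^2\sum_{i\ge6}e_i(-\beta)^{-i}$ with $e_i\in\{0,\dots,\beta-1\}$. Up to $O(\beta^{-\ell})$, it is a sum of $\beta-1$ corrections with digits in $\{0,1\}$.

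Repeating $\beta^4$ times gives any translation of $z_2$ by at most $4p\rho$, with intermediate displacements at most $5p\rho$. Conjugation by $J$ translates $z_1$.

**Hinges.** Cycle 4 gives $\kappa$, and $\kappa^{-1}=U^{-1}\circ(-I)\circ\kappa\circ(-I)$. Conjugation by translations gives $z\mapsto(z_1,\,z_2\pm(z_1-t)_+)$ for $|t|\le\rho$.

There is an absolute constant $\epsilon_0>0$ such that, for large $\beta$, each of these words stays in the above neighborhood when started from $\|z\|_\infty\le3\epsilon_0$. It then realizes its map up to $O(\beta^{-\ell})$.

To add $4^m\sum_{l\le N}\pm(z_1-t_l)_+$ to $z_2$, apply $D^m$, the $N$ hinges with knots $2^mt_l$, and $D^{-m}$. Conjugation by $J$ handles shears into $z_1$. A shear thus takes $O(N+m)$ cycles.

### C.3 Importing the inputs

We run the program at the scale $z=\nu\zeta$, where $\nu=\epsilon_02^{-m_0}/S$, and finish with $D^{m_0}$. The output function is $H(2z_1/\epsilon_0-1)$.

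Choose $m_0=O(\log K)$ so large that all scaled knots, import weights and states are at most $\rho^2$, including the states inside shears. During $D^{m_0}$, the state is at most $2\epsilon_0$. By Lemma B.1(2), these bounds also hold if some instructions are skipped.

**Inputs $x_3,\dots,x_{p-2}$.** Initialize

$$w_j=-31-(2j-1)\rho+\nu c_jx_j .$$

By (2), $n_j$ is silent during all pulses with $h\le2j-2$. To import $x_j$, run cycle 1 with $h=2j$ in its pulse 31. Up to $O(\beta^{-\ell})$, this gives $n_j=\rho+\nu c_jx_j$ and adds an extra $(2j+1)\rho+\nu c_jx_j$ to $z_2$. Five further copies of cycle 1 and a translation leave only the import. The firing lowers $w_j$ by more than $3p\rho$, so $n_j$ never fires again.

**Inputs $x_{p-1}$ and $x_p$.** Let $\mathsf I$ be the word consisting of cycle 1 with $h=2p$ in its pulse 31, five further copies of cycle 1, and the translation by $(0,-2p\rho)$. Write $\mathsf I=\mathsf I'\,\mathsf t\,\mathsf I''$, where $\mathsf t$ is the slot with $h=2p$. Let $\mathsf t^-$ be the corresponding slot with $h=2p-1$.

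Cut the program at its last two imports, obtaining words $\mathsf P_1,\mathsf P_2,\mathsf P_3$. Include $D^{m_0}$ in $\mathsf P_3$. Since $\mathsf P_3$ contains no import, its inverse is realized by a word $\mathsf P_3^{-1}$ of comparable length. Initialize $z=\nu(x_1,x_2)$ and

$$
\begin{aligned}
y&=[\mathsf P_1\,\mathsf I'\,\mathsf t]+\rho\,\nu c_{p-1}(-\beta)^{-N_1}x_{p-1},\\
\xi&=[\mathsf t^-\,\mathsf I''\,\mathsf P_3\,\mathsf P_3^{-1}\,\mathsf P_2\,\mathsf I'\,\mathsf t]+\rho\,\nu c_p(-\beta)^{-N_2}x_p ,
\end{aligned}
$$

where $N_1,N_2$ count the digits preceding the last slot of each string.

The input term in $y$ is multiplied by $-\beta$ whenever a digit is deleted. Until $\mathsf t$ begins, it is at most $\rho^3<0.3/\beta$, so it changes no branch of $\phi$. It changes earlier pulses by $O(\beta^{-\ell})$ and raises the pulse $\mathsf t$ by $\nu c_{p-1}x_{p-1}$. Through $n_1$, this amount enters $z_2$.

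Before that moment $y<\xi$, because all earlier pulses have $h\le2p-4$. At that moment $y>\xi$, and therefore

$$y^+=y-1-(y-\xi)=\phi(\xi).$$

Thus $x_{p-1}$ is erased from $y$, and reading continues with the string in $\xi$. By the same argument, the final pulse of that string imports $x_p$ and restarts the string. We stop at the end of the second execution of $\mathsf P_3$. The executed sequence is

$$
\mathsf P_1,\quad\text{import of }x_{p-1},\quad\mathsf P_3,\quad\mathsf P_3^{-1},\quad\mathsf P_2,\quad\text{import of }x_p,\quad\mathsf P_3,
$$

which computes the program.

### C.4 Proof of the upper bound in Theorem 3.2

The executed sequence has $O(K^d)$ cycles. It splits into boundedly many stretches, each consisting of $O(\log K)$ linear words, or $O(K^d)$ hinges into $z_2$, or one import. Hence any consecutive run of the ideal maps has Lipschitz constant at most $K^C$, where $C$ does not depend on $\ell$.

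The ideal states between words have norm at most $2\epsilon_0$. Each word started within $3\epsilon_0$ makes an error $O(\beta^{-\ell})$. By induction and telescoping, the actual and ideal states differ by at most $K^{C'}\beta^{-\ell}$, as long as this is below $\epsilon_0$. Choose $\ell\asymp\log K$ to make it at most $K^{-s-1}$. The loop then uses at most $C_1K^d\log K$ iterations and has squared error $O((K^d\log K)^{-a})$.

Given a large $T$, take the largest $K$ with $C_1K^d\log K\le T$. To use exactly $T$ iterations, prefix $\mathsf P_1$ with $O(K^d)$ identity words $W^6$, which does not affect the estimates. Prefix these with $N_0<24L$ zeros, and subtract $(N_0/L)(1,-8)$ from the initial $z$.

The initial state is affine in $x$, and all coefficients are bounded in terms of $p$ and $H$. Since $K^d\log K\asymp T$, we obtain $A(p,p,T)\lesssim T^{-a}$. ∎

## D Construction from the two-neuron block

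**Proof roadmap.** The map (1) has an expanding spiral fixed point, and an orbit that leaves it, touches one crease and returns to it exactly. We study the maps that can be approximated by iterating from a small window. Placing extra iterations at the start shows that this class is closed under precomposition with shears and imports. We then build the program backward from its last instruction.

### D.1 Geometry of the block

Direct substitution in (1) gives

$$
(\tfrac14,\tfrac{17}4)\mapsto(\tfrac32,\tfrac72)\mapsto(2,0)\mapsto(-1,5)\mapsto(1,3)\mapsto(1,3).\tag{3}
$$

On the positive quadrant, $\Psi$ has linear part $\left(\begin{smallmatrix}1&1\\-4&-2\end{smallmatrix}\right)$, with eigenvalue $\lambda=(-1+i\sqrt7)/2$. We have $|\lambda|=\sqrt2$. Also $\arg\lambda$ is an irrational multiple of $\pi$, because $\lambda/\bar\lambda+\bar\lambda/\lambda=-3/2$ is not an algebraic integer.

Identify the plane with $\mathbb C$ through

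$$
Z=\frac{(\lambda+2)(u_1-1)+(u_2-3)}{(1-3i\sqrt7)/8}.
$$

The denominator has modulus one. The fixed point becomes $0$, and the first point of (3) becomes $1$. On the disc $|Z|\le1$, we have $|u_1-1|\le2/\sqrt7$ and $|u_2-3|\le4/\sqrt7$. The disc thus lies in the open positive quadrant, and

$$\Psi(Z)=\lambda Z\qquad(|Z|\le1).$$

Only $(2,0)$ in (3) lies on a crease. The two linear parts there have determinants 2 and 1, and the one at $(-1,5)$ has determinant $-2$. Consequently

$$
\Psi^{\circ4}(1+w)=G(w)\qquad\text{for small }w,
$$

where $G$ is a homeomorphism, linear on each side of a line $\mathcal L$ through $0$, with determinants $-16$ and $-8$. Its two linear pieces agree on $\mathcal L$, so they cannot both be similarities. Let $G_1$ be one that is not.

### D.2 Maps realized from small windows

Let $\Lambda_0\ge1$ be a Lipschitz constant of $\Psi$, and put $\Lambda=\Lambda_0^2+3$. For $3\le j\le d$, add one coordinate and one neuron by

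$$
w_j^+=w_j+(\Lambda-1)\bigl((w_j)_+-1\bigr),\qquad w_j(0)=1-\Lambda^{-t_j}(2+x_j),
$$

where $t_j\ge1$ is an integer. At time $t$, the quantity $1-(w_j)_+$ equals $\pi_j(t)=\min\{1,\Lambda^{t-t_j}(2+x_j)\}$. Let the plane evolve by

$$
Z_{t+1}=\Psi(Z_t)+\sum_j\gamma_j\pi_j(t),\qquad\gamma_j\in\mathbb C,\quad|\gamma_j|\le1.
$$

This is a residual block with $q=r=d$.

A *device of level $j$* is a choice of $T$ and the pairs $(\gamma_i,t_i)$, with $\gamma_i=0$ for $i\le j$. Put $\varrho=\sum_i|\gamma_i|\Lambda^{-t_i}$.

Let $\mathcal C_j$ be the class of continuous $F:\mathbb C\times[0,1]^d\to\mathbb C$ with the following property. For each compact $Q\subset\mathbb C$ and $\epsilon>0$, there are a device of level $j$, a complex $b$ with $0<|b|<5/4$, and $0<\delta<\epsilon$, such that

$$
|Z_T-F(v,x)|<\epsilon\quad\text{whenever }v\in Q,\ x\in[0,1]^d,\ |Z_0-b(1+\delta v)|\le\varrho.\tag{4}
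$$

By compactness, (4) survives small changes in $b$, a small increase of the radius $\varrho$, and a small additional forcing. We always take $\delta$ small enough that $|b(1+\delta v)|<\sqrt2$ on $Q$.

To *delay* a device by $n$, add $n$ to $T$ and to every $t_i$. This replaces $\varrho$ by $\Lambda^{-n}\varrho$, and the forcing at time $t$ becomes at most $3\Lambda^{t-n}\varrho$. Since $\Lambda_0+3\le\Lambda$, induction gives

$$
|Z_0-Y|\le\Lambda^{-n}\varrho\quad\Longrightarrow\quad|Z_n-\Psi^{\circ n}(Y)|\le\varrho.\tag{5}
$$

From time $n$ on, the delayed device acts as the original one.

In particular, delaying allows $b$ to be replaced by $\lambda^{-n}b$. Since (4) holds for an open set of $b$, and $\arg\lambda/\pi$ is irrational, we obtain:

**(R)** With $Q,\epsilon,\delta$ unchanged, $b$ can be taken arbitrarily small on any prescribed ray from $0$.

Let $\mathcal S$ be the set of continuous $\Gamma:\mathbb C\to\mathbb C$ such that, for every $j$, $F\in\mathcal C_j$ implies $F(\Gamma(v),x)\in\mathcal C_j$. It is closed under composition and locally uniform limits.

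**Lemma D.1 (Shears).** The set $\mathcal S$ contains all invertible real affine maps, $G^{-1}$, and all shears of Appendix B.

*Proof.* **Step 1: One return.** Let $|\omega|=1$, $c>0$ and $\tau\in\mathbb C$. If $G^{-1}(\omega)\in\mathcal L$, put $\widetilde G=G$. If $G^{-1}(\omega)$ lies in the open half-plane where $G=G_1$, put $\widetilde G=G_1$. In either case, we claim that $\Gamma(v)=\bar\omega\,\widetilde G(cv+\tau)$ belongs to $\mathcal S$.

Given $F\in\mathcal C_j$ and $Q$, apply (4) on a compact neighborhood of $\Gamma(Q)$, with $\delta$ small. By (R), let $b\to0$ with $b=|b|\omega$. Put

$$w=G^{-1}(b),\qquad b'=1+w+\delta|b|\tau,\qquad\delta'=c\delta|b|.$$

Then

$$
\Psi^{\circ4}\bigl(b'(1+\delta'v)\bigr)
=G\bigl(w+\delta|b|(cb'v+\tau)\bigr)
=b\bigl(1+\delta\,\bar\omega\,\widetilde G(cb'v+\tau)\bigr).
$$

In the first case, the last equality holds because $w\in\mathcal L$. In the second, it holds because $w/|b|$ is a fixed point of the open half-plane and $\delta$ is small. As $b\to0$, we have $b'\to1$ and $\delta'\to0$. A delay by four, (5), and uniform continuity of $F$ prove the claim.

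**Step 2: Linear maps.** The admissible $\omega$ for $G_1$ fill an open half-circle. By closure, for each rotation $R$ and $c>0$, one of $\pm cRG_1$ lies in $\mathcal S$. So does one of $\pm cR'G_1RG_1$ for all rotations $R,R'$.

The matrix $G_1RG_1$ has positive determinant. By the singular value decomposition, its condition number takes every value in $[1,\operatorname{cond}(G_1)^2]$ as $R$ varies. The value 1 gives all rotations up to sign. Squaring a quarter-turn gives $-I$, which removes the sign ambiguity.

Thus $\mathcal S$ contains every matrix with positive determinant and condition number at most $\operatorname{cond}(G_1)^2>1$. Their products give all matrices with positive determinant. Since $\det G_1<0$, all invertible matrices follow. Step 1 now gives the translations and $G$.

**Step 3: Hinges.** Up to invertible linear maps on both sides, $G$ is $\chi(\zeta)=(\psi(\zeta_1),\zeta_2)$ with $\psi(t)=t+t_+$. Since $\psi^{-1}(t)=-\psi(-t)/2$, the maps $\chi^{\pm1}$ and $G^{-1}$ lie in $\mathcal S$.

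Conjugating $\zeta\mapsto(\zeta_1,\zeta_2+c\zeta_1)$ by $\chi$ gives $(\zeta_1,\zeta_2+c\psi(\zeta_1))$ for any real $c$. Removing the linear term leaves $(\zeta_1,\zeta_2+c(\zeta_1)_+)$. Translations, the coordinate swap and composition give all shears. ∎

**Lemma D.2 (Imports).** If $j\ge3$, $F\in\mathcal C_j$ and $c\in\mathbb C$, then $F(v+cx_j,x)\in\mathcal C_{j-1}$.

*Proof.* Put $\tau=2c+c(\Lambda-\lambda)/(\lambda-1)$. Given $Q$, take a device satisfying (4) on a compact neighborhood of $Q+c[0,1]+\tau$, with $|b|\le1/2$ and $\delta$ small. Delay it by $2m$, set $t_j=m$, and define $\gamma_j$ by

$$
\gamma_j\lambda^m\sum_{i=1}^m\lambda^{i-1}\Lambda^{-i}=b\delta c.
$$

The sum tends to $1/(\Lambda-\lambda)$, so $|\gamma_j|\le C|b|\delta|\lambda|^{-m}\to0$ as $m\to\infty$.

Let $Y_0=\lambda^{-2m}b(1+\delta v)$ and $Y_{t+1}=\lambda Y_t+\gamma_j\pi_j(t)$. Summing the two geometric series gives

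$$
Y_{2m}=b\bigl(1+\delta(v+cx_j+\tau_m)\bigr),\qquad\tau_m\to\tau.
$$

For $t\le2m$, we have $|Y_t|\le|b|(1+C\delta)\le1$, where $C$ depends only on $Q$ and $c$. Hence $\lambda Y_t=\Psi(Y_t)$.

The radius in (4) for the new device is $\Lambda^{-2m}\varrho+\Lambda^{-m}|\gamma_j|$. If $Z_0$ is within this distance of $Y_0$, the induction behind (5) gives

$$|Z_{2m}-Y_{2m}|\le\varrho+\Lambda_0^{2m}\Lambda^{-m}|\gamma_j|\le\varrho+|\gamma_j|.$$

After time $2m$, the original device runs with the additional constant forcing $\gamma_j$. For large $m$, (4) survives both perturbations. Therefore $F(v+cx_j+\tau,x)\in\mathcal C_{j-1}$, and Lemma D.1 removes $\tau$. ∎

### D.3 Proof of Theorem 3.3

Define $\mathcal P(v)=\Psi^{\circ n}(\lambda^{-n}v)$ for any $n\ge0$ with $|\lambda^{-n}v|\le1$. This does not depend on $n$. The map $\mathcal P$ is continuous and is the identity on the unit disc.

Take all $\gamma_j=0$, $b=1$, $\delta=|\lambda|^{-n}$ and $T=n+4$. On any compact set and for large $n$,

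$$Z_T=\mathcal P\bigl((\lambda/|\lambda|)^nG(v)\bigr).$$

Letting $(\lambda/|\lambda|)^n\to1$ along a subsequence shows that $\mathcal P\circ G\in\mathcal C_d$. By Lemma D.1, $\mathcal P\in\mathcal C_d$.

Take the program of Lemma B.1, and identify $\zeta$ with $\zeta_1+i\zeta_2$. Starting from $\mathcal P(v/(4S))$, precompose with the instructions from last to first, using Lemmas D.1 and D.2. The result belongs to $\mathcal C_2$. At $v=x_1+ix_2$ it equals the final value of $\zeta/(4S)$, because that value lies in the unit disc.

The input function $Z_0=b(1+\delta(x_1+ix_2))$, together with the $w_j(0)$, and the output function $H(8\operatorname{Re}Z_T-1)$ therefore reproduce the program's output uniformly, to any accuracy. All coefficients are bounded in terms of $d$ and $H$. Delays give the same accuracy for every larger $T$.

Applying this to each point of a finite net of $\mathcal H$, with $K$ large, proves $A(d,d,T)\to0$. For $d=2$, there are no coordinates $w_j$, and the block is (1). ∎
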